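# Function-Value Restart of Inertial Three-Operator Splitting Fails on Most Large Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cevher, Vũ and Yurtsever proposed to run inertial three-operator splitting with Nesterov's parameters, and to restart it whenever a merit function fails to decrease. We prove that this method fails to converge on almost every solvable linear program whose optimal basis has a small principal angle. The step size, the constant relaxation in $]0,2[$ and the initial point may be fixed arbitrarily. The merit function needs only a nonzero leading term along one specified direction. It may be the objective, or even the distance to the solution. For a Gaussian program with $m$ equations and $d$ variables, conditioned on being solvable, the probability of convergence is exponentially small in $m(d-m)$. We also find how much inertia the objective test can support on almost every program with a sufficiently small angle. Without relaxation, the method converges from an open set of initial points if the limiting inertia is below $(5-\sqrt{17})/2$, and only from a null set if it is above. Without restart, this threshold is $1/3$.

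## 1 Introduction

We start from the convex template of three-operator splitting.

**Problem 1** (Three-composite minimization). Given proper lower semicontinuous convex functions $f$ and $g$ on $\mathbb R^d$, and a convex function $h$ with Lipschitz gradient, minimize $f+g+h$.

The method of Davis and Yin [1] solves Problem 1 using $\nabla h$ and the separate proximal operators of $f$ and $g$. Cevher, Vũ and Yurtsever [2] added an inertial step, and called the result inertial forward-Douglas-Rachford splitting (IFDR). They found the inertia allowed by their convergence theorem too small in practice. They therefore proposed a heuristic, IFDR-R, which uses the inertia $k/(k+3)$ and resets $k$ whenever a merit function $\psi$ fails to decrease.

IFDR-R performs well in the experiments of [2]. Does the convergence theorem extend to it for a suitable $\psi$? If not, how much additional inertia does the restart permit? We study these questions on the following instance.

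**Problem 2** (Linear programming). Let $1\le m<d$, $A\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$ and $c\in\mathbb R^d$. Solve Problem 1 with
$$f=\iota_{\{Ax=b\}},\qquad g=\iota_{\{x\ge0\}},\qquad h=\langle c,\cdot\rangle ,$$
where $\iota$ denotes the indicator function.

The answers depend on the smallest principal angle $\theta$ between $\ker A$ and the coordinate subspace of the optimal basis. They apply to merit functions with a nonzero leading term along the corresponding principal direction. For almost all data, these include the restart rule recommended in [2].

- Fix the step size, the initial point and a relaxation $\lambda\in\,]0,2[$. Then IFDR-R fails to converge for almost all solvable data with $\tan\theta\le\min\{1,\lambda\}/250$ (Theorem 1).
- Replace $k/(k+3)$ by a sequence with limit $\tau<1$, and let $\lambda=1$. For small $\theta$, restart raises the threshold for convergence from an open set of initial points from $\tau=1/3$ to exactly $\tau=(5-\sqrt{17})/2\approx0.438$. Here the condition on $\psi$ is needed on both sides of the solution. Theorem 2 gives the threshold for every $\lambda$.
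- Small angles are typical. For solvable Gaussian programs with $m=1000$ and $d=2000$, IFDR-R with $\lambda=1$ fails with probability above $0.999$ (Corollary 1).
- The failure in Theorem 1 survives almost all sufficiently small multiples of a convex quadratic perturbation centered at the solution (Theorem 3).

Convergence under small nondecreasing inertia goes back to [3]. See [4] for Douglas-Rachford splitting, and [5, 6] for recent conditions and their tightness. Adaptive restart was introduced for accelerated gradient methods in [7], and a recent limitation in that setting appears in [8]. For splitting methods, there are guarantees for restarts based on a sufficient decrease of a residual [9], and for restarts of averages [10]. Those rules differ from the one studied here.

The closest work is that of Poon and Liang [11, 12]. They show that Douglas-Rachford iterates on nondegenerate polyhedral problems eventually spiral, as in the subspace case [13], and they explain why prescribed inertia is harmful on a spiral. Adaptive restart is meant to remove harmful inertia. It makes the parameters depend on the trajectory, so the iteration is nonlinear even near the solution. To our knowledge, neither its failure on typical programs nor its inertia threshold has been established before. Our starting tool is Kindermann's representation of inertial residual polynomials by orthogonal polynomials [14].

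Section 2 collects notation and three lemmas. Section 3 states the algorithm and proves its failure. Section 4 determines the inertia threshold. Section 5 treats random linear programs and quadratic perturbations.

## 2 Notation & Preliminaries

Throughout, $\gamma>0$ is the step size and $\lambda\in\,]0,2[$ is the relaxation. "Almost every" refers to Lebesgue measure. For $S\subset\{1,\dots,d\}$, let $E_S$ be the orthogonal projector onto the space $\mathbb R^S$ of vectors supported on $S$.

**Regular programs.** We call $(A,b,c)$ regular if there is a set $B$ of $m$ indices, with complement $N$, such that $A_B$ is invertible, the largest singular value of $K=A_B^{-1}A_N$ is positive and simple, and
$$x^\star_B:=A_B^{-1}b>0,\qquad s^\star_N:=c_N-K^\top c_B>0 .$$
Set $x^\star_N=0$ and $s^\star_B=0$. Then $x^\star$ is the unique solution. Almost every solvable program is regular. Indeed, a solvable program of full row rank has an optimal basis, and each degeneracy imposes a nontrivial polynomial equation on the data.

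**Residual.** Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $q=A^\dagger b-\gamma\Pi c$. For $w\in\mathbb R^d$,
$$x=\operatorname{prox}_{\gamma g}w=w_+,\qquad y=\operatorname{prox}_{\gamma f}(2x-w-\gamma c)=\Pi|w|+q ,$$
where $w_+$ and $|w|$ are taken entrywise. The residual is
$$R(w)=x-y=\tfrac12\big(w-(2\Pi-I)|w|\big)-q .$$
It is monotone, because $w\mapsto(2\Pi-I)|w|$ is nonexpansive. If $S$ is the set of positive entries of $w$, then $R(w)=D_Sw-q$, where
$$D_S=\tfrac12\big(I-(2\Pi-I)(2E_S-I)\big)=\Pi+E_S-2\Pi E_S .$$
The point $w^\star=x^\star-\gamma s^\star$ satisfies $R(w^\star)=0$. Let $\mathcal O$ be the open orthant containing it, and write $D=D_B$. Then
$$R(w)=D(w-w^\star),\qquad w_+=x^\star+E_B(w-w^\star)\qquad(w\in\mathcal O).\tag{1}$$

**Principal planes** (cf. [13]). Write the positive singular values of $K$ as $\cot\theta_j$, where $0<\theta_1<\theta_2\le\dots<\pi/2$. Let $u_j,v_j$ be the left and right singular vectors. In the coordinates $(B,N)$, put $e_j=(u_j,0)$ and $e_j'=(0,-v_j)$, and identify these vectors with $1$ and $i$ in $\mathbb C$.

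On their span, $2E_B-I$ acts as $z\mapsto\bar z$, and $2\Pi-I$ acts as $z\mapsto \mathrm e^{2i\theta_j}\bar z$. Hence $D$ acts as multiplication by $\delta(\theta_j)$, where
$$\delta(\vartheta)=-i\sin\vartheta\;\mathrm e^{i\vartheta}.$$
On the orthogonal complement of these planes, $D$ is multiplication by $\delta(\pi/2)=1$. For real $\nu$,
$$|1-\nu\delta(\vartheta)|^2=1-\nu(2-\nu)\sin^2\vartheta.\tag{2}$$

**Slow coordinate.** We abbreviate
$$\theta=\theta_1,\quad T=\tan\theta=1/\|K\|,\quad \delta=\delta(\theta),\quad \mu=1-\lambda\delta,\quad e=e_1,\quad e'=e_1'.$$
The slow coordinate of $v$ is $\ell(v)=\langle v,e\rangle+i\langle v,e'\rangle$. We write $v^\perp$ for the component of $v$ orthogonal to $e$ and $e'$. The pair $(e,e')$ may be replaced by its negative.

For $\nu>0$,
$$1-\nu\delta=\mathrm e^{i\theta}\cos\theta\,\big(1+i(\nu-1)T\big).\tag{3}$$
Its argument $a=\theta+\arctan((\nu-1)T)$ increases with $\nu$, and its modulus is $\cos\theta/\cos(a-\theta)$. Differentiating these two expressions gives
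$$0<\arg(1-\nu\delta)\le\nu T,\qquad \log|1-\nu\delta|\ge-T\arg(1-\nu\delta).\tag{4}$$
The argument of a product of such factors always means the sum of their arguments.

**Responsive merit functions.** A function $\psi\colon\mathbb R^d\to\mathbb R$ is responsive along $e$ if there are $\psi_0\in\mathbb R$, $\beta>0$ and $\kappa\ne0$ such that
$$\frac{\psi(x^\star+\rho\xi)-\psi_0}{\rho^\beta}\to\kappa\qquad\text{as }\rho\downarrow0\text{ and }\xi\to e\text{ in }\mathbb R^B.\tag{5}$$
Responsiveness along $-e$ is defined in the same way, with its own constants.

**Inertial polynomials.** Given $\tau_0=0$ and $\tau_1,\tau_2,\ldots\ge0$, put $P_0=W_0=1$ and
$$P_k(s)=(1-\lambda s)W_{k-1}(s),\qquad W_k=P_k+\tau_k(P_k-P_{k-1})\qquad(k\ge1).\tag{6}$$

The proofs rest on the following lemmas. The substitution used in the first is due to Kindermann [14].

**Lemma 1.** *We have $P_k(s)=\prod_{j=1}^k(1-\nu_js)$ with real numbers $\nu_j\ge\lambda$. At least $k/2$ of them equal $\lambda$.*

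*Proof.* With $u^2=1-\lambda s$, induction gives $P_k(s)=u^kC_k(u)$, where $C_0=1$, $C_1=u$ and
$$uC_k=\frac{C_{k+1}+\tau_kC_{k-1}}{1+\tau_k}.\tag{7}$$
Thus $C_k$ is a multiple of the characteristic polynomial of a nonnegative tridiagonal matrix with row sums at most one. Replacing opposite off-diagonal entries by their geometric mean preserves this polynomial and makes the matrix symmetric. Hence all zeros lie in $[-1,1]$.

Moreover, $C_k(1)=1$, and $C_k$ has the parity of $k$. So $u^kC_k(u)$ is a product of $k$ factors
$$\frac{u^2-\rho_j}{1-\rho_j}=1-\frac{\lambda}{1-\rho_j}\,s,\qquad 0\le\rho_j<1,$$
and at least $k/2$ of the $\rho_j$ vanish. ∎

The next lemma shows that the slow coordinate dominates as long as it stays bounded, whatever inertia is used.

**Lemma 2.** *For every $\Lambda\ge1$ there are $C>0$ and $\omega\in\,]0,1[$, independent of $k$ and of $(\tau_j)$, such that*
$$|P_k(\delta)|\le\Lambda\quad\Longrightarrow\quad\|(P_k(D)v)^\perp\|\le C\omega^k|P_k(\delta)|\,\|v^\perp\|\quad\text{for all }v.$$

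*Proof.* Let $\vartheta\in\{\theta_2,\theta_3,\dots,\pi/2\}$ and $\chi=\sin^2\vartheta/\sin^2\theta>1$. Bernoulli's inequality says that $1-\chi y\le(1-y)^\chi$ for $y<1$, strictly if $y\ne0$. By (2),
$$|1-\nu\delta(\vartheta)|\le|1-\nu\delta|^\chi\qquad(\nu\ge\lambda).\tag{8}$$
For $\nu=\lambda$ the inequality is strict. It then holds with an additional factor $\omega^2<1$ on the right, for all the finitely many $\vartheta$. Lemma 1 gives
$$|P_k(\delta(\vartheta))|\le\omega^k|P_k(\delta)|^\chi\le\omega^k\Lambda^{\chi-1}|P_k(\delta)| .$$
The claim follows from the orthogonal decomposition of $D$. ∎

**Lemma 3.** *Suppose that (5) holds, and let $\eta\in\,]0,1[$. There is $\varepsilon>0$ with the following property. Let $0<\rho\le\varepsilon$, $\|v\|,\|v'\|\le1/\eta$ and $\|v^\perp\|,\|v'^\perp\|\le\varepsilon$. Suppose that $a=\operatorname{Re}\ell(v)$, $a'=\operatorname{Re}\ell(v')$ and $|a'-a|$ are all at least $\eta$. Then*
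$$\psi\big((w^\star+\rho v')_+\big)-\psi\big((w^\star+\rho v)_+\big)$$
*is nonzero and has the sign of $\kappa(a'-a)$.*

*Proof.* For small $\varepsilon$, (1) gives $(w^\star+\rho v)_+=x^\star+\rho(ae+E_Bv^\perp)$. By (5), the value of $\psi$ at this point is $\psi_0+\rho^\beta(\kappa a^\beta+o(1))$, uniformly as $\varepsilon\to0$. The same holds for $v'$, and $|a'^\beta-a^\beta|$ is bounded away from zero. ∎

## 3 Algorithm & Nonconvergence

A *schedule* is a sequence with $\alpha_0=0$ and $0<\alpha_k<1$ for $k\ge1$. Algorithm 1 with $\alpha_k=k/(k+3)$ is the restarted method of [2, Section 5] with constant relaxation. The experiments there use $\lambda=1$.

> **Algorithm 1** (IFDR-R)
>
> **Input:** $\bar x_0=\bar x_1$, step size $\gamma$, relaxation $\lambda$, schedule $(\alpha_k)$, merit function $\psi$.
>
> **Procedure:** Set $t=1$. For $n=1,2,\dots$:
>
> 1. Set $w_n=\bar x_n+\alpha_{n-t}(\bar x_n-\bar x_{n-1})$ and $x_n=\operatorname{prox}_{\gamma g}w_n$.
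> 2. If $n\ge2$ and $\psi(x_n)\ge\psi(x_{n-1})$, reset $t=n$, $w_n=\bar x_n$ and $x_n=\operatorname{prox}_{\gamma g}w_n$.
> 3. Set $y_n=\operatorname{prox}_{\gamma f}(2x_n-w_n-\gamma\nabla h(x_n))$ and $\bar x_{n+1}=w_n+\lambda(y_n-x_n)$.

The values taken by $t$ are the *restart times*. A *run* lasts from one restart time to the next. The *trial point* is the value of $w_n$ before step 2. We say that the algorithm *fails* if
$$\limsup_{n\to\infty}\|x_n-y_n\|>0 .$$
In that case $(\bar x_n)$ does not converge, since $\lambda(y_n-x_n)=\bar x_{n+1}-w_n$.

**Theorem 1.** *Let $\alpha_k=k/(k+3)$. Fix $\gamma>0$, $\lambda\in\,]0,2[$ and $\bar x_1\in\mathbb R^d$. For almost every regular $(A,b,c)$ with*
$$\tan\theta\le\frac{\min\{1,\lambda\}}{250},\tag{9}$$
*the following hold for every $\psi$ that is responsive along $e$ or along $-e$.*

1. *Algorithm 1 fails on Problem 2.*
2. *If $\lambda=1$, then $(x_n)$ does not converge to the solution.*

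**Remark 1.** For two indicator functions, [2] recommends comparing feasibility first and $h$ second. This is step 2 with
$$\psi(x)=\arctan h(x)+\pi\,\mathbf 1_{\{Ax\ne b\}}.\tag{10}$$
Both (10) and $\psi=h$ are responsive along $e$ and $-e$ when $\langle c,e\rangle\neq0$, hence for almost all data. The functions $\|Ax-b\|$ and $\|x-x^\star\|$ always are. An exact penalty $h(x)+\rho\|Ax-b\|$ with $\rho>0$ is responsive along at least one of the two directions.

**Remark 2.** Some condition on $\psi$ is necessary, since a constant $\psi$ restarts at every iteration and gives the method of [1]. The theorem does not assert that the iterates are unbounded, or that no subsequence approaches $x^\star$.

### 3.1 Proof of Theorem 1

Put $z_n=\ell(\bar x_n-w^\star)$ and $r_n=\|(\bar x_n-w^\star)^\perp\|$. Steps 1–3 apply to every schedule.

**Step 1: The affine regime.** Let $t$ be a restart time, and suppose that $w_t,\dots,w_{n-1}\in\mathcal O$. By (1),
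$$\bar x_n-w^\star=P_{n-t}(D)(\bar x_t-w^\star),$$
where the polynomial is built from the inertia actually used, with zeros at later restarts. If $z_t\ne0$, then $z_n\neq0$ by Lemma 1. Lemma 2 gives
$$|z_n|\le\Lambda|z_t|\quad\Longrightarrow\quad\frac{r_n}{|z_n|}\le C\omega^{n-t}\frac{r_t}{|z_t|}.\tag{11}$$

From now on, $P_k$ and $W_k$ denote the polynomials (6) for $\tau_k=\alpha_k$. In a run that starts at $t$ and stays in $\mathcal O$, the trial point at iteration $t+k$ is $w^\star+W_k(D)(\bar x_t-w^\star)$. A run of length $k$ multiplies the slow coordinate by $P_k(\delta)$.

**Step 2: Exceptional data.** The iteration need not be invertible, so we must check that it does not annihilate the unstable component.

**Lemma 4.** *Fix $\gamma$, $\lambda$, the schedule and $\bar x_1$. For almost every regular $(A,b,c)$, the following hold for every choice of restart times.*

*(a) $z_n\ne0$ for all $n\ge1$.*

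*(b) Suppose that $|P_k(\delta)|\to\infty$, that there are finitely many restarts, and that $w_n\in\mathcal O$ for all large $n$. Then $|z_n|\to\infty$.*

*Proof.* In (b), let $t$ be the last restart time. For some $k\ge1$, the sequence $\xi_j=z_{t+j}$ solves
$$\xi_{j+1}=\mu\big((1+\alpha_j)\xi_j-\alpha_j\xi_{j-1}\big)\qquad(j\ge k).\tag{12}$$
So does $P_j(\delta)$. We construct a second solution, the Weyl solution (cf. [15, Chapter 2]).

We have $\operatorname{Im}\mu>0$ and $|\mu|<1$. Let $u=\sqrt\mu$ lie in the first quadrant, and put
$$\pi_j=\Big(\frac{\alpha_1\cdots\alpha_j}{1+\alpha_j}\Big)^{1/2}\le1,\qquad a_j=\Big(\frac{\alpha_j}{(1+\alpha_{j-1})(1+\alpha_j)}\Big)^{1/2}.$$
The substitution $\xi_j=u^j\pi_jv_j$ turns (12) into $uv_j=a_{j+1}v_{j+1}+a_jv_{j-1}$.

Let $\mathcal J$ be the bounded self-adjoint Jacobi operator on square-summable sequences indexed by $j\ge k$, with zero diagonal and off-diagonal entries $a_{k+1},a_{k+2},\dots$. Let $\mathbf 1_k$ be its first basis vector. Then
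$$v_{k-1}=1,\qquad (v_j)_{j\ge k}=a_k(u-\mathcal J)^{-1}\mathbf 1_k$$
defines a solution with $\xi_j\to0$. Its ratio $\xi_k/\xi_{k-1}$ is
$$\Omega_k(\mu)=\frac{\alpha_k}{1+\alpha_k}\,u\,\big\langle(u-\mathcal J)^{-1}\mathbf 1_k,\mathbf 1_k\big\rangle .$$

This function is holomorphic for $\operatorname{Im}\mu>0$, and it is not rational. Indeed, $\mathbf 1_k$ is cyclic for $\mathcal J$, so its spectral measure has infinite compact support. The Stieltjes transform of such a measure is not rational.

The solutions of (12) form a two-dimensional space. Hence $|z_n|\to\infty$ unless $z_{t+k}=\Omega_k(\mu)z_{t+k-1}$. For both (a) and (b), it therefore suffices to exclude the countably many equations
$$z_n-\Omega(\mu)z_{n-1}=0,\qquad n\ge1,\quad\Omega\in\{0,\Omega_1,\Omega_2,\dots\}.\tag{13}$$

Fix $B$, $n$ and $\Omega$. Fix also a *history*, meaning a choice of restart decisions and of sets $S_j$ for the iterations $j<n$. Define formal iterates by
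$$\bar x_{j+1}=w_j-\lambda(D_{S_j}w_j-q).$$
Every actual trajectory follows some history. We have $\bar x_j=X_jq+X_j'\bar x_1$, where the entries of $X_j$ and $X_j'$ are polynomials in those of $\Pi$. Since $\ell(w^\star)=\ell(q)/\delta$, the formal $z_j$ is an affine function of $q$. Its derivative in the direction $e$ is
$$Y_j=\ell(X_je)-1/\delta ,$$
which depends on the data only through $K$.

Consider a ray $K=\sigma K_0$, $\sigma>0$, where $\|K_0\|=1$ is a simple singular value. Along this ray $e$ and $e'$ are constant, and $\Pi$ is a bounded rational function of $\sigma$. Moreover,
$$1/\delta=1+i\sigma,\qquad \mu=1-\lambda/(1+i\sigma).$$
Thus $Y_j=-i\sigma+O(1)$ is a nonzero rational function of $\sigma$, and therefore of $\mu$.

Since $\Omega$ is either zero or not rational, the meromorphic function $Y_n-\Omega Y_{n-1}$ is not identically zero. It vanishes at countably many points of the ray at most. Using polar coordinates, it is nonzero for almost every $K$, hence for almost every $A$.

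For such an $A$, equation (13) confines $q$ to a proper affine subspace. The map $(b,c)\mapsto q$ is linear and onto, so (13) holds only for a null set of $(b,c)$. All these sets are Borel. Fubini's theorem and a countable union complete the proof. ∎

**Step 3: From local instability to failure.** We call $w^\star$ *repelling* if there is a closed ball $U\subset\mathcal O$, centered at $w^\star$ and of positive radius, with the following property. No trajectory has a restart time $t$ such that $z_t\ne0$ and $w_n\in U$ for all $n\ge t$.

**Lemma 5.** *Suppose that the conclusions of Lemma 4 hold, that $|P_k(\delta)|\to\infty$, and that $w^\star$ is repelling. Then both conclusions of Theorem 1 hold.*

*Proof.* Suppose that $w_n\in U$ for all large $n$. Then $z_{n+1}=\mu\,\ell(w_n-w^\star)$ is bounded. By Lemma 4, there are infinitely many restarts, and $z_t\neq0$ at each of them. This contradicts repulsion. Hence $w_n\notin U$ infinitely often.

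Let $\varepsilon$ be the radius of $U$. For $w\notin U$, put $v=(w-w^\star)/\|w-w^\star\|$. Monotonicity of $R$ gives
$$\|R(w)\|\ge\langle R(w),v\rangle\ge\langle R(w^\star+\varepsilon v),v\rangle=\varepsilon\langle Dv,v\rangle\ge\varepsilon\sin^2\theta .$$
Thus the algorithm fails.

Now let $\lambda=1$, and suppose that $x_n\to x^\star$. Then $E_B(w_n-w^\star)\to0$, because $x^\star_B>0$. Also,
$$\Pi\bar x_{n+1}=\Pi(x_n+q)\to\Pi(x^\star+q)=\Pi w^\star,$$
so $\Pi(w_n-w^\star)\to0$. Since $D=\Pi+E_B-2\Pi E_B$ is invertible, we get $w_n\to w^\star$, a contradiction. ∎

**Step 4: Short and long runs.** Assume now that $\alpha_k=k/(k+3)$ and that (9) holds. Put $M=2/\sqrt{\lambda T}$. We call $k\ge1$ *short* if $k+1<M$, and *long* otherwise.

**Lemma 6.** *If $k$ is short, then the arguments of $P_k(\delta)$ and of $W_0(\delta),\dots,W_k(\delta)$ lie in $[0,2/3[$. If $k$ is long, then*
$$\log|P_k(\delta)|\ge0.028\,\big\lfloor(k+1)/M\big\rfloor .$$

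*Proof.* Differentiating (6) and using induction gives $P_{k-1}'(0)-P_k'(0)=\lambda(k+3)/4$. Hence
$$-P_k'(0)=\lambda k(k+7)/8,\qquad -W_k'(0)=\lambda k(k+9)/8 .$$
These are the sums of the $\nu_j$ in the factorizations of $P_k$ and of $W_k=P_{k+1}/(1-\lambda s)$. By (4), for short $k$ the arguments in question are at most
$$\frac{\lambda T(M^2+7M)}8=\frac12+\frac74\sqrt{\lambda T}<\frac23,$$
where we used $\lambda T<1/125$.

For this schedule, (7) defines the normalized Gegenbauer polynomials of index $3/2$. By [16, (4.7.11)], the function $y(\vartheta)=(\sin\vartheta)^{3/2}C_k(\cos\vartheta)$ solves
$$y''+\Big(\big(k+\tfrac32\big)^2-\frac{3}{4\sin^2\vartheta}\Big)y=0 .$$
On $]0,\pi/2]$ the coefficient exceeds $(k+1)^2-3/(4\vartheta^2)$, because $\sin^{-2}\vartheta\le1+\vartheta^{-2}$. The equation with this smaller coefficient has the solution $\sqrt\vartheta\,J_1((k+1)\vartheta)$. The Wronskian of the two solutions tends to zero at $0$. The $j$-th positive zero of the Bessel function $J_1$ is less than $4j$ (see [17, Chapter XV]).

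Take $j=\lfloor(k+1)/M\rfloor\ge1$, and note that $4/M<\pi/2$. Sturm's comparison theorem gives at least $j$ zeros $\vartheta$ of $y$ in $]0,4/M[$. Each contributes a factor of $P_k$ with
$$\nu=\lambda/\sin^2\vartheta\ge\lambda M^2/16=1/(4T).$$
By (3) and $k<2jM$,
$$2\log|P_k(\delta)|\ge j\Big(\log\big(1+(\tfrac14-T)^2\big)-2MT^2\Big).$$
By (9), the logarithm exceeds $0.058$, while $2MT^2=4T\sqrt{T/\lambda}<0.002$. ∎

**Step 5: Every revolution contains a long run.** Lemma 6 gives $|P_k(\delta)|\to\infty$. It remains to show that $w^\star$ is repelling. We may assume that $\psi$ is responsive along $e$.

From (6),
$$P_{k+1}-P_k=\alpha_k(P_k-P_{k-1})-\lambda sW_k,\qquad W_k-W_{k-1}=\alpha_k(P_k-P_{k-1})-\lambda sW_{k-1}.$$
By induction, both $P_k-P_{k-1}$ and $W_k-W_{k-1}$ have the form
$$-\lambda s\sum_{j<k}c_jW_j(s),\qquad c_j>0.\tag{14}$$

Define an arc of length $2/3$ by
$$\mathcal I=\begin{cases}[\,0.1,\ 0.1+\tfrac23\,]&\text{if }\kappa>0,\\[2pt] [\,-0.1-\tfrac43,\ -0.1-\tfrac23\,]&\text{if }\kappa<0.\end{cases}$$
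Let $\varphi\in\mathcal I$, and let $k$ be short. By Lemma 6, the points $\xi_j=\mathrm e^{i\varphi}W_j(\delta)$, $j\le k$, have arguments in $[0.1,1.44]$ if $\kappa>0$, and in $[-1.44,-0.1]$ if $\kappa<0$. Their real parts are therefore positive. Furthermore,
$$\operatorname{Re}(-\delta\xi_j)=-|\xi_j|\sin\theta\,\sin(\theta+\arg\xi_j)$$
has the sign of $-\kappa$. By (14), $\kappa\operatorname{Re}(\xi_k-\xi_{k-1})<0$.

These strict inequalities hold uniformly over $\varphi\in\mathcal I$ and the finitely many short $k$. Apply Lemma 3 with $\rho=|z_t|$. We obtain $\varepsilon>0$ such that the following holds for runs in $\mathcal O$:
$$0<|z_t|\le\varepsilon,\quad r_t\le\varepsilon|z_t|,\quad\arg z_t\in\mathcal I+2\pi\mathbb Z\quad\Longrightarrow\quad\text{the run starting at }t\text{ is not short}.\tag{15}$$

Let $U\subset\mathcal O$ be a closed ball around $w^\star$ of radius at most $\varepsilon$. Suppose that a trajectory stays in $U$ from a restart time with nonzero slow coordinate. Then $|z_n|\le\varepsilon$ from that time on, and (11) gives $r_n/|z_n|\to0$. Every run is finite, since $|P_k(\delta)|\to\infty$. By (15), no sufficiently late short run starts with its argument in $\mathcal I+2\pi\mathbb Z$.

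A short run increases the argument by at least $\arg\mu>0$ and by less than $2/3$. It therefore cannot jump over $\mathcal I$. The starting arguments in a late block of consecutive short runs thus lie in one interval of length $2\pi-2/3$. The block is finite, and it increases the argument by at most $2\pi$. By (4), it decreases $\log|z|$ by at most $2\pi T<0.026$.

Each maximal block is followed by a long run, and every long run increases $\log|z|$ by at least $0.028$. Hence $(z_n)$ is unbounded, a contradiction. So $w^\star$ is repelling, and Lemma 5 proves Theorem 1. ∎

**Remark 3.** Theorem 1 also holds for the gradient test of [7], which restarts when $\langle w_{n-1}-\bar x_n,\bar x_n-\bar x_{n-1}\rangle>0$. Let $n=t+k$ with $k$ short. By (14) and Lemma 6, the slow coordinates of $\bar x_n-w_{n-1}$ and $\bar x_n-\bar x_{n-1}$ form an angle less than $2/3$. The other components contribute $O(r_t^2)$ to the inner product. Thus (15) holds, and the rest of the proof is unchanged.

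## 4 The Inertia Threshold under Restart

We now consider schedules with $\alpha_k\to\tau\in\,]0,1[$, such as $\alpha_k=\min\{k/(k+3),\tau\}$. Put
$$\Gamma=\frac{\lambda\,\tau(1+\tau)}{(2-\lambda)(1-\tau)^2}.$$

**Theorem 2.** *Suppose that $\Gamma\ne2$. There is $\theta_0>0$, depending only on $\lambda$ and the schedule, such that the following hold for every $\gamma>0$ and for all merit functions that are responsive along both $e$ and $-e$.*

1. *Let $\Gamma>2$, and fix $\bar x_1$. Then both conclusions of Theorem 1 hold for almost every regular program with $\theta\le\theta_0$.*
2. *Let $\Gamma<2$. Then every regular program with $\theta\le\theta_0$ has a nonempty open set of initial points from which $x_n$ and $y_n$ converge linearly to $x^\star$.*

**Remark 4.** The equations (13) define a Borel set of data and initial points. By Fubini's theorem, almost every program in case 1 fails from almost every initial point. The two cases are therefore sharp converses. Case 2 does not assert global convergence.

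**Remark 5.** Without restart, the threshold is $\Gamma=1$. For $\Gamma<1$ and a nondecreasing schedule, convergence follows from [5, Theorem 6 and (32)]. For $\Gamma>1$ and small $\theta$, formula (16) below gives $|P_k(\delta)|\to\infty$. Lemma 4(b) and the proof of Lemma 5 then give failure for almost all data. Restart thus doubles the critical value of $\Gamma$. For $\lambda=1$, the equations $\Gamma=1$ and $\Gamma=2$ give $\tau=1/3$ and $\tau=(5-\sqrt{17})/2$.

### 4.1 Proof of Theorem 2

All implied constants in this proof depend only on $\lambda$ and the schedule.

**Step 1: One iteration.** Put $\zeta_k=1-P_{k-1}(\delta)/P_k(\delta)$ and
$$p=1-1/\mu=i\lambda\theta+\lambda(\lambda-1)\theta^2+O(\theta^3).$$
By (6),
$$\zeta_1=p,\qquad\zeta_{k+1}=\frac{\alpha_k\zeta_k+p}{1+\alpha_k\zeta_k}.$$

Let $\bar\alpha=\sup_k\alpha_k<1$, and regard $p$ as a complex variable. On the disc $|p|\le(1-\bar\alpha)^2/4$, induction gives $|\zeta_k|\le2|p|/(1-\bar\alpha)$. By Cauchy's estimates,
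$$\zeta_k=F_kp-H_kp^2+O(|p|^3)$$
uniformly in $k$. Here $F_1=1$, $H_1=0$, and
$$F_{k+1}=1+\alpha_kF_k,\qquad H_{k+1}=\alpha_k(H_k+F_kF_{k+1}).$$
Thus $F_k\ge1$, $F_k\to1/(1-\tau)$ and $H_k\to\tau/(1-\tau)^3$.

Expanding $-\log(1-\zeta_k)$, and writing $\phi_k$ for its imaginary part, we obtain
$$\log\frac{P_k(\delta)}{P_{k-1}(\delta)}=i\phi_k+\frac\theta2\,\phi_k\big(G_k+O(\theta)\big),\qquad\phi_k=\lambda F_k\theta+O(\theta^2),\tag{16}$$
where $G_k=\lambda-2+\lambda(1-F_k+2H_k/F_k)$. In particular,
$$G_1=-(2-\lambda),\qquad G_k\to G_\infty=(2-\lambda)(\Gamma-1).$$

**Step 2: The restart decisions.** Consider a trajectory that has stayed in $\mathcal O$ since a restart with nonzero slow coordinate. Let $t$ be the last restart time before $n$. We call $k=n-t$ the *age* of the step from $z_{n-1}$ to $z_n$. That step is described by (16).

The test at iteration $n$ compares $w_{n-1}$ with the trial point. Relative to $w^\star$, their slow coordinates are $z_n(1-p)$ and $z_n(1+\alpha_k\zeta_k)$. Let $\varphi=\arg z_n$. After division by $|z_n|$, both real parts equal $\cos\varphi+O(\theta)$, and their difference is
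$$-\lambda F_{k+1}\theta\,\big(\sin\varphi+O(\theta)\big).$$
The remaining components of the two points have norm at most $3\max\{r_n,r_{n-1},r_{n-2}\}$.

Call iteration $n$ *controlled* if $|z_n|\le\varepsilon$ and $r_n,r_{n-1},r_{n-2}\le\varepsilon|z_n|$. Suppose that $\varphi$ is at distance at least $\sqrt\theta$ from $\frac\pi2\mathbb Z$. For small $\theta$, Lemma 3 applies with $\eta=\theta^2$, along $e$ or along $-e$, once $\varepsilon$ is small enough. This $\varepsilon$ may depend on the program, on $\gamma$ and on $\psi$.

The decision at such a controlled iteration then depends only on the quadrant of $z_n$. In each of the right and left half-planes, one quadrant always restarts and the other never does.

**Step 3: One revolution.** Follow controlled iterations from an index $n$ to the first index $n'$ at which the argument has increased by at least $2\pi$. Put $k_0=\lceil\theta^{-1/2}\rceil$. We sort the steps by their starting points.

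- The steps that start within angle $\sqrt\theta$ of an axis cover a total angle $O(\sqrt\theta)$.
- The other steps in the two restarting quadrants have age one. They cover an angle $\pi+O(\sqrt\theta)$.
- The remaining steps form at most three consecutive blocks, and the age increases by one at each step of a block. All but $3k_0$ of them have age above $k_0$. Those steps cover an angle $\pi+O(\sqrt\theta)$.

Summing (16) gives
$$\log\frac{|z_{n'}|}{|z_n|}=\frac{\pi\theta}2\big(G_1+G_\infty+o(1)\big)=\frac{\pi\theta}2\big((2-\lambda)(\Gamma-2)+o(1)\big).\tag{17}$$
The error term is $O\big(\sqrt\theta+\sup_{k>k_0}|G_k-G_\infty|\big)$. Over any part of a revolution, $\log|z|$ changes by $O(\theta)$.

Choose $\theta_0$ so that the error in (17) is at most $(2-\lambda)|\Gamma-2|/2$, and so that $|z|$ changes by a factor less than $2$ within a revolution.

**Step 4: The two cases.** Let $\Gamma>2$. Then $G_\infty>0$, so (16) gives $|P_k(\delta)|\to\infty$, after decreasing $\theta_0$ if necessary. Suppose that a trajectory stays in a sufficiently small ball around $w^\star$ from a restart time with $z_t\ne0$. By (11), all late iterations are controlled. Then (17) makes $(z_n)$ unbounded, a contradiction. Hence $w^\star$ is repelling, and Lemma 5 applies.

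Let $\Gamma<2$. Consider the nonempty open set of initial points defined by
$$|z_1|<\varepsilon',\qquad r_1<\varepsilon'|z_1| .$$
Suppose inductively that $|z_j|\le2|z_1|$ for $j\le n$, and that $w_j\in\mathcal O$ for $j<n$. By (11) with $\Lambda=2$, we have $r_j\le C\varepsilon'|z_j|$ for $j\le n$. If $\varepsilon'$ is small enough, independently of $n$, it follows that $w_n\in\mathcal O$ and that iterations $2,\dots,n$ are controlled. The forced restart at iteration $1$ affects only the error term in (17).

Every complete revolution up to time $n+1$ therefore decreases $|z|$, and the incomplete one changes it by a factor less than $2$. So $|z_{n+1}|\le2|z_1|$, which closes the induction.

Each revolution takes $O(1/\theta)$ steps and contracts $|z|$ by a fixed factor. Hence $z_n$ and $r_n$ tend to zero linearly, and so do $w_n-w^\star$, $x_n-x^\star$ and $y_n-x^\star$. ∎

## 5 Applications

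### 5.1 Random linear programs

The angle conditions of Theorems 1 and 2 hold for most large Gaussian programs.

**Corollary 1.** *Let $A$, $b$ and $c$ have independent standard Gaussian entries, and condition on Problem 2 being solvable. Then, for $0<\theta_0<\pi/2$,*
$$\mathbb P(\theta>\theta_0)\le(\cos\theta_0)^{m(d-m)} .$$
*In particular, fix $\gamma$, $\lambda$ and $\bar x_1$. Take $\alpha_k=k/(k+3)$ and any merit function from Remark 1. Then Algorithm 1 fails with probability at least*
$$1-\Big(1+\frac{\min\{1,\lambda\}^2}{250^2}\Big)^{-m(d-m)/2}.$$

For $\lambda=1$, $m=1000$ and $d=2000$, this bound exceeds $0.999$.

*Proof.* We use the classical sign-invariance argument (cf. [18]). Fix a basis $B$. Changing the sign of the $j$-th column of $A$ and of $c_j$ preserves the distribution and $\|K\|$. Among the basic variables and reduced costs, it changes only the sign of the one with index $j$.

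Almost surely, exactly one of the $2^d$ sign patterns makes $B$ optimal. Optimality of $B$ is therefore independent of $\|K\|$. So the conditional law of $\theta$ is the law of $\operatorname{arccot}\|K\|$ for a fixed basis.

The row space of $[I,K]$ is uniformly distributed, and its orthogonal complement is the row space of $[-K^\top,I]$. We may thus assume that $m\le d-m$. The numbers $u_j=\sin^2\theta_j$ are then the eigenvalues of $(AA^\top)^{-1}A_BA_B^\top$. By [19, Theorem 3.3.4], their density on $]0,1[^m$ is proportional to
$$\prod_ju_j^{-1/2}(1-u_j)^{(d-2m-1)/2}\prod_{j<k}|u_j-u_k| .$$

In the integral over $\{\min_ju_j>\sin^2\theta_0\}$, substitute $u_j=\sin^2\theta_0+u_j'\cos^2\theta_0$. We have $u_j^{-1/2}\le u_j'^{-1/2}$. The other factors and the Jacobian produce $\cos^2\theta_0$ to the power
$$m+\frac{m(d-2m-1)}2+\frac{m(m-1)}2=\frac{m(d-m)}2 .$$
This proves the first bound. The second follows from Theorem 1. ∎

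### 5.2 Quadratic programs

The failure does not require $h$ to be affine. For a positive semidefinite matrix $H$ and $\sigma>0$, put
$$h_\sigma(x)=\langle c,x\rangle+\frac\sigma2\langle x-x^\star,H(x-x^\star)\rangle .$$
This function is strongly convex when $H$ is positive definite.

**Theorem 3.** *In the setting of Theorem 1, the following holds for almost every regular program satisfying (9). For every $H\succeq0$ and every $\psi$ responsive along $e$ or $-e$, there is $\sigma_0>0$ such that Algorithm 1 with $h=h_\sigma$ fails for all but countably many $\sigma\in\,]0,\sigma_0[$. The same holds when $\psi$ is $h_\sigma$, or the function (10) built from $h_\sigma$.*

*Proof.* We check that each step of Section 3.1 persists. Constants may now depend on the program.

The points $x^\star$ and $w^\star$ are unchanged, and $D$ becomes $D_\sigma=D+\sigma\gamma\Pi HE_B$. Since $\delta$ is a simple eigenvalue of $D$, it continues analytically to an eigenvalue $\delta_\sigma$, with left eigenvector $\ell_\sigma$ and $\ell_0=\ell$. Define $z_n$ using $\ell_\sigma$. Define $r_n$ using the spectral projection for the eigenvalues other than $\delta_\sigma$ and $\bar\delta_\sigma$.

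For Step 1, let $s$ be near $\delta(\pm\vartheta)$, with $\vartheta$ and $\chi$ as in (8). The ratio $|1-\nu s|/|1-\nu\delta_\sigma|^\chi$ is continuous in $(\nu,s,\sigma)$. It tends to zero uniformly as $\nu\to\infty$, because $\chi>1$. For small $\sigma$, and for $s$ on small fixed circles around the points $\delta(\pm\vartheta)$, the ratio is therefore at most $\omega^{-1/2}$ for all $\nu\ge\lambda$. It is at most $\omega^{3/2}$ for $\nu=\lambda$. For every inertia sequence, Lemma 1 then gives
$$|P_k(s)|\le\omega^{k/2}|P_k(\delta_\sigma)|^\chi$$
on these circles. Cauchy's formula for $P_k(D_\sigma)$ yields (11), with $\sqrt\omega$ in place of $\omega$.

For Step 2, the proof of Lemma 4 shows that, for almost all data, the left side of (13) is nonzero at $\sigma=0$ for every history. For a fixed history, it is analytic in $\sigma$ on an interval independent of the history. So (13) holds for at most countably many small $\sigma$.

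For Step 3, the residual remains monotone when $\sigma\gamma\|H\|<2$, because the Davis-Yin operator is then nonexpansive [1]. Also, $\langle D_\sigma v,v\rangle\ge\frac12\sin^2\theta\,\|v\|^2$ for small $\sigma$.

For Step 4, note that
$$\log(1-\nu\delta_\sigma)-\log(1-\nu\delta)=O(\sigma)$$
uniformly in $\nu\ge\lambda$, and that $\arg(1-\nu\delta)\ge\arg\mu>0$. The second inequality in (4) thus holds with $T+O(\sigma)$ in place of $T$. Since $k<2jM$, the long-run bound holds with $0.028-O(\sigma)$. The finitely many short-run bounds persist by continuity.

For Step 5, the normalized vectors to which Lemma 3 is applied differ from the planar vectors $\xi_j$ by $O(\sigma+r_t/|z_t|)$. Hence (15) persists for small $\sigma$. This includes the two merit functions built from $h_\sigma$, since they satisfy (5) uniformly for $\sigma\le1$. The gap between $0.026$ and $0.028$ absorbs the remaining errors. ∎

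**Remark 6.** The bound $\sigma_0$ depends on the program. We make no claim about objectives with larger curvature, or about the particular instances tested in [2].
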